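# How Much Variance Regularization Does Balanced Policy Evaluation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced policy evaluation (Kallus, 2018) chooses nonnegative weights that minimize a kernel imbalance plus $\kappa$ times a variance term. Its guarantees keep $\kappa$ bounded away from zero. We determine exactly how far this condition can be relaxed for the Gaussian kernel. With $d$ covariates and polyhedral decision regions, the well-specified estimator is $\sqrt n$-consistent if and only if $\log(1/\kappa_n)=o(n^{1/(2d)}\log n)$, and it is then efficient. Far past this threshold, and in particular at $\kappa=0$, only $\Theta_p(\sqrt n)$ units receive weight and the error has exact order $n^{-1/4}$, in every dimension. The threshold also limits what tuning can achieve. For outcomes of Hölder smoothness $s\in[d/2,d]$, the best penalty has worst-case error of order $n^{-s/(2d)}$, although other kernels attain $n^{-1/2}$ once $s>d/2$. With Gaussian-mixture covariates, the unpenalized weights can have polylogarithmic support.

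## 1 Introduction

Optimal balancing weights are a widely used alternative to inverse propensity weighting (IPW) for evaluating decision policies from observational data. Kallus [1] introduced them for this task and attributed much of their success to their wide support. The method has one parameter that trades balance against variance. The theory in [1] requires this penalty to be bounded away from zero, while one of its experiments, with noiseless outcomes, sets it to zero.

A small penalty is attractive. The Gaussian kernel models only analytic outcomes, and lowering the penalty makes the weights balance rougher functions too. One might also hope that nonnegativity keeps the variance under control by itself. We show that the penalty can be stretched-exponentially small at no first-order cost, and we locate the exact point at which this stops being true. All proofs are in Appendix A.

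### 1.1 Setting, Notation, and Problem Description

We observe iid triples $(X_i,T_i,Y_i)$, $i\le n$, with $X_i\in\mathcal X\subseteq\mathbb R^d$, $T_i\in[m]$ and $m\ge2$. Write $\varphi_t(x)=\mathbb P(T=t\mid X=x)$, $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\epsilon_i=Y_i-\mu_{T_i}(X_i)$. A policy assigns treatment $t$ with probability $\pi_t(x)$. The estimand and estimator are
$$\operatorname{SAPE}(\pi)=\tfrac1n\textstyle\sum_{i,t}\pi_t(X_i)\mu_t(X_i),\qquad \hat\tau_W=\tfrac1n\sum_iW_iY_i .$$
The true IPW weights are $W_i^{\rm IPW}=\pi_{T_i}(X_i)/\varphi_{T_i}(X_i)$. The *decision region* of $t$ is $\Omega_t=\{x\in\mathcal X:\pi_t(x)>0\}$, and $t$ is *active* if $\mathbb P(X\in\Omega_t)>0$.

The kernel is $\mathcal K(x,y)=\exp(-(x-y)^\top A(x-y)/2)$. The positive definite matrix $A$ may depend on $X_{1:n}$, provided it converges in probability to a fixed positive definite matrix. This includes the Mahalanobis kernel of [1]. Put $\psi=\mathcal K(\cdot,0)$.

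For a signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$ and $\mathcal K\sigma=\int\mathcal K(\cdot,y)\,d\sigma(y)$. Let $\|\cdot\|_{\mathcal K}$ be the norm of the reproducing kernel Hilbert space (RKHS), and define
$$\nu_{t,W}=\tfrac1n\textstyle\sum_{i:T_i=t}W_i\delta_{X_i},\qquad \nu_{t,\pi}=\tfrac1n\sum_i\pi_t(X_i)\delta_{X_i},\qquad \mathfrak B^2(W)=\sum_t\|\mathcal K(\nu_{t,W}-\nu_{t,\pi})\|_{\mathcal K}^2 .$$
The balanced weights are
$$W^*=\operatorname*{argmin}_{W\ge0,\ \sum_iW_i=n}\ \mathfrak B^2(W)+\frac{\kappa}{n^2}\|W\|_2^2 .\tag{1}$$
These are the weights of [1] with $p=2$, $\gamma_t=1$ and $\Lambda=\kappa I$. The minimizer is unique when the $X_i$ are distinct. The penalty $\kappa=\kappa_n$ is nonrandom, and $\operatorname{Err}=\hat\tau_{W^*}-\operatorname{SAPE}(\pi)$.

We write $Z_n=\Theta_p(a_n)$ if $Z_n/a_n$ and $a_n/Z_n$ are both $O_p(1)$. The letters $c,C$ denote positive constants, free of $n$, whose values may change.

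**Assumption 1 (standing).** $Y(t)$ is independent of $T$ given $X$. Also $\mathbb E[\epsilon^2\mid X,T]\ge c$, $\mathbb E[\epsilon^4\mid X,T]\le C$, and $\pi_t\ge c$ on $\Omega_t$.

**Assumption 2 (bounded design).** $\mathcal X\subseteq Q=[-1,1]^d$, $X$ has a bounded density, and $\varphi_t\ge1/\alpha$ for all $t$.

**Assumption 3 (polyhedral regions).** The density of $X$ is bounded away from zero on $\mathcal X$. Up to a null set, each $\Omega_t$ is a finite, possibly empty, union of full-dimensional polytopes.

On a box, the conditions on $\pi$ hold for constant policies, linear rules, decision trees and logistic policies.

### 1.2 Existing Results and Related Work

Kallus [1, Thm. 3] proves $\sqrt n$-consistency when $\mu_t$ lies in the RKHS, and consistency without a rate otherwise. That theorem, like the general consistency theorem in [2], confines the penalty to a compact subset of $(0,\infty)$. Hirshberg, Maleki and Zubizarreta [3] prove efficiency for well-specified kernel weights of unrestricted sign, and Hirshberg and Wager [4] treat augmented estimators. Our upper bounds share their strategy of comparing the optimum with IPW, but use a comparator whose imbalance is far smaller.

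Kernel mean matching [5, 6] has no variance penalty. It caps the weights instead, so its variance is $O(1/n)$ by construction. We know of no earlier necessary and sufficient condition on the penalty in (1), and no earlier exact rate at $\kappa=0$.

The idea of deducing sparsity from optimality conditions by complex analysis comes from Polyanskiy and Wu's work on nonparametric maximum likelihood [7]. Multivariate results for that problem appear in [8, 9]. Here the atoms are restricted to random sample points. We exploit this by combining a Cartan-type estimate [10] with the Helly compression argument of scenario optimization [11].

It is classical that stable quadrature or approximation of degree $k$ on an interval needs about $k^2$ uniformly spread nodes [12, 13]. For random nodes, sufficient conditions in terms of the Christoffel function appear in [14, 15]. Lemma 1 belongs to this line. Locating the threshold requires a version with an empirical target and no logarithmic loss.

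### 1.3 An Obstruction-Based Analysis

Let $k_n=n^{1/(2d)}$. The analysis has three parts.

1. Polynomials of degree $o(k_n)$ can be balanced exactly by a vanishing relative change to the IPW weights.
2. A polynomial of degree comparable to $k_n$ can isolate one unit near a corner of a decision region. If that unit received a different treatment, no nonnegative weights can balance the polynomial.
3. With a small enough penalty, this local failure controls the whole solution. Every unit with positive weight lies extremely close to a level set of one analytic function, and few sample points can do so.

The mechanism operates even in a randomized trial with a correctly specified outcome model.

## 2 Balanced Evaluation with Small Penalties

### 2.1 Exact Balance and Its Obstructions

Let $\mathcal P_k$ be the real polynomials of total degree at most $k$, and let $\|\cdot\|_Q$ be the supremum norm on $Q$. Let $\delta_k\in[0,\infty]$ be the least $\delta$ for which some $\tilde W$ satisfies
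$$|\tilde W_i-W_i^{\rm IPW}|\le\delta W_i^{\rm IPW}\ \ \forall i,\qquad \nu_{t,\tilde W}(p)=\nu_{t,\pi}(p)\ \ \forall t,\ \forall p\in\mathcal P_k .$$

**Lemma 1.** *Let $0<\delta\le1$. Under Assumptions 1–3,*
$$\mathbb P(\delta_k>\delta)\le C\delta^{-1}\sqrt{k^{2d}/n}.$$
*If the active regions are balls instead of unions of polytopes, the bound is $C\delta^{-1}\sqrt{k^{d+1}\log n/n}$.*

**Definition 1.** A *$k$-obstruction* for treatment $t$ is a polynomial $p\in\mathcal P_k$ such that $\|p\|_Q\le1$, $p(X_i)\ge0$ whenever $T_i=t$, and $\nu_{t,\pi}(p\psi)\le-k^{-k}$.

**Lemma 2.** *Suppose Assumptions 1–3 hold and $t$ is active. Let $P_n(a)$ be the probability that $t$ has an $\lfloor ak_n\rfloor$-obstruction. Then:*

*(a) $\liminf_nP_n(a)\to1$ as $a\to\infty$.*

*(b) $\liminf_nP_n(a)>0$ for every $a>0$.*

The next lemma is the main technical step. It makes no assumption about the shape of the decision regions.

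**Lemma 3.** *There are $C_0,k_0$, depending only on $d$, with the following property. Let $k_0\le k\le n$, and let $X$ have density at most $n$. Outside an event of probability $1/n$,*
$$\#\{i:T_i=t,\ W_i^*>0\}\le C_0\Big(\frac{k\log n}{\log k}\Big)^d$$
*whenever all $X_i$ lie in $Q$, the eigenvalues of $A$ lie in $[k^{-1/2},k^{1/2}]$, $\kappa\le n^{-C_0k}$, and $t$ is inactive or has a $k$-obstruction.*

### 2.2 The Threshold for Root-$n$ Evaluation

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\kappa_n\in[0,1]$. Let*
$$\ell_n=\frac{\log(1/\kappa_n)}{n^{1/(2d)}\log n}\in[0,\infty].$$

*(a) If $\ell_n\to0$, then $\|W^*-W^{\rm IPW}\|_2^2=o_p(n)$. Moreover,*
$$\operatorname{Err}=\tfrac1n\textstyle\sum_iW_i^{\rm IPW}\epsilon_i+o_p(n^{-1/2})$$
*under either of the following conditions:*

- *$\|\mu_t\|_{\mathcal K}=O_p(1)$ for all $t$;*
- *$\mu_t\in C^s(Q)$ for all $t$, with $s>d$, and $\log(1/\kappa_n)/(n^{1/(2s)}\log n)\to\infty$.*

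*(b) If $\ell_n\not\to0$, there is $c>0$ such that, for every $\mu$,*
$$\limsup_n\mathbb P\big(|\operatorname{Err}|\ge cn^{-1/4}\big)>0 .$$

*(c) If $\ell_n\to\infty$, for example if $\kappa_n=0$, then*
$$\|W^*\|_0,\qquad n^2/\|W^*\|_2^2,\qquad n/\|W^*\|_\infty$$
*are all $\Theta_p(\sqrt n)$. If also $\mu_t\in C^{d/2}(Q)$ for all $t$, then $|\operatorname{Err}|=\Theta_p(n^{-1/4})$.*

The expansion in (a) is that of the doubly robust estimator given the true $\mu$ and $\varphi$, so the evaluation is efficient. Parts (a) and (b) show that the lower bound on the penalty in [1] can be weakened to $\ell_n\to0$ and no further.

The lower bounds on the error use only $\|W^*\|_2$ and $\|W^*\|_\infty$. They therefore also hold for the balanced doubly robust estimator of [1] with an independently fitted regression, even the true one.

### 2.3 The Best Rate over All Penalties

Theorem 1(a) handles misspecified outcomes when $s>d$. No choice of penalty lowers this exponent.

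Let $m=2$, let $X$ be uniform on $Q$, let $\pi_1\equiv1$, and let the residuals be independent standard normals. Let $\mathcal M_s$ consist of the instances with $1/4\le\varphi_1\le3/4$ and $\|\mu_t\|_{C^s(Q)}\le1$.

**Theorem 2.** *Let $d/2\le s\le d$.*

*(a) There is $c>0$ such that, for all large $n$,*
$$\inf_{\kappa\ge0}\ \sup_{\mathcal M_s}\ \mathbb P\big(|\operatorname{Err}|\ge cn^{-s/(2d)}\big)\ge c .$$

*(b) For every $\eta>0$ there are $a,C$ such that $\kappa_n=\exp(-ak_n\log n)$ gives, for all large $n$,*
$$\sup_{\mathcal M_s}\ \mathbb P\big(|\operatorname{Err}|>Cn^{-s/(2d)}\big)\le\eta .$$

For $s>d/2$, a Sobolev kernel of order in $(d/2,s)$ is well specified on $\mathcal M_s$, and the argument of [1, Thm. 3(a)] gives the rate $n^{-1/2}$. The Gaussian kernel thus needs twice as much smoothness, however its penalty is set.

### 2.4 Other Geometries

Corners determine the exponent $1/4$, but the weights collapse without them too.

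**Theorem 3.** *Suppose Assumption 1 holds and $\kappa=0$.*

*(a) Under Assumption 2 alone, $\|W^*\|_0=O_p(n^{d/(d+1)}\log^dn)$.*

*(b) Suppose in addition that $\mathcal X$ is a ball, the density is bounded away from zero on it, and every active region equals $\mathcal X$. Then $\|W^*\|_\infty/n=O_p((\log n/n)^{d/(d+1)})$. Hence (a) is sharp up to logarithms.*

*(c) Suppose instead that $X$ is a finite mixture of nondegenerate Gaussians. Suppose each active $\Omega_t$ is a cone with apex at the origin and $\mathbb P(T\ne t\mid X\in\Omega_t,|X|)\ge c$. Then $\mathbb P(\|W^*\|_0\le\log^{3d}n)\to1$.*

By (5) below, $|\operatorname{Err}|\ge c\|W^*\|_0^{-1/2}$ with conditional probability at least $c$. So the unpenalized estimator is never $\sqrt n$-consistent under Assumptions 1 and 2.

**Example 1.** Consider the design of [1, Ex. 1]. It has five equally likely treatments and $X\mid T\sim\mathcal N(\bar X_T,I_2)$. Here $\bar X_1=0$, and $\bar X_2,\dots,\bar X_5$ are unit vectors at angles $0^\circ,90^\circ,180^\circ,270^\circ$. The optimal policy's regions are $72^\circ$ sectors with axes at angles $-72t^\circ$.

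We have $\varphi_1\le(1+4e^{-1/2})^{-1}<1/2$. For $t=2,3,4,5$, the mean of component $4,4,3,2$, respectively, is closer in angle to the axis of $\Omega_t$ than $\bar X_t$ is. That component therefore has more mass on each arc $\Omega_t\cap\{|x|=r\}$, and Theorem 3(c) applies with $c=1/2$.

With probability tending to one, the unpenalized weights use at most $\log^6n$ units, whereas IPW uses a constant fraction of the sample. With noisy outcomes, the error is at least $c/\log^3n$ with probability bounded away from zero. This does not conflict with the experiments in [1], which use $\kappa=1$ in this design when there is noise.

## 3 Balanced Learning without a Penalty

The balanced learner of [1] minimizes $\hat\tau_{W^*(\pi)}+\lambda\mathfrak E(\pi)$ over a policy class, where $\mathfrak E^2(\pi)$ is the optimal value of (1). At $\kappa=0$, the term $\mathfrak E(\pi)$ is tiny and does not detect the collapse.

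**Corollary 4.** *Let $X$ be uniform on $Q$, let $m=2$ and $\varphi_1\equiv1/2$, and let the residuals be independent standard normals. Let the class consist of the two constant policies. Take $\kappa=0$ and any fixed $\lambda\ge0$. There are $c,c'>0$ such that, with $\mu_1=0$ and $\mu_2=cn^{-1/4}\psi$ for a fixed $A$, the regret is at least $c'n^{-1/4}$ with probability at least $1/3$ for all large $n$.*

On the same instances, IPW selects the better policy with probability tending to one.

## 4 Conclusion

For the Gaussian kernel and polyhedral decision regions, a stretched-exponentially small variance penalty suffices for efficient evaluation, and Theorem 1 identifies the exact boundary. Far beyond it, the wide support of the weights is lost. The same boundary fixes the best rate attainable for Hölder outcomes.

These results are asymptotic and concern exact minimizers. They do not cover shrinking bandwidths or data-dependent penalties, and we do not claim that the exponent in Theorem 3(c) is sharp.

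## A Omitted Proofs

### A.1 Preliminaries

Write $w=W^*/n$, $w^{\rm IPW}=W^{\rm IPW}/n$, $\sigma_t=\nu_{t,W^*}-\nu_{t,\pi}$ and $\mathfrak B=\mathfrak B(W^*)$. Each $\sigma_t$ has total variation at most 2, and $|\sigma_t(f)|\le\mathfrak B\|f\|_{\mathcal K}$.

Except in Lemma 3, we work on the event $b^{-1}I\preceq A\preceq bI$. For a suitable constant $b$, its probability tends to one. Under Assumption 2, constants depend on the propensities only through $\alpha$. Let $\mathbb D_\theta\subset\mathbb C^d$ be the closed polydisc of radius $\theta$.

We use four elementary facts.

**(F1)** For $k\ge1$, the absolute monomial coefficients of $p\in\mathcal P_k$ sum to at most $C^k\|p\|_Q$. This follows by expanding in Chebyshev polynomials.

**(F2)** Let $g$ be entire with $|g|\le M$ on $\mathbb D_\theta$, where $\theta\ge2$. By Cauchy's estimates, its Taylor polynomial of degree $K$ is within $2^dM(2/\theta)^K$ of $g$ on $Q$, and is bounded by $2^dM$ on $\mathbb D_{\theta/2}$.

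**(F3)** The functions $(A^{1/2}x)^\beta\psi(x)/\sqrt{\beta!}$ are orthonormal in the RKHS. By (F1), $\|p\psi\|_{\mathcal K}\le j^j\|p\|_Q$ for $p\in\mathcal P_j$ and large $j$.

**(F4)** The Fejér polynomial, defined by $F_l(\sin^2\vartheta)=\sin^2(l\vartheta)/(l^2\sin^2\vartheta)$, has degree $l-1$. It satisfies $F_l(0)=1$ and $0\le F_l(u)\le\min\{1,1/(l^2u)\}$ on $[0,1]$. By (F1), $|F_l|\le C^l$ on any fixed bounded interval.

The optimality conditions for (1) provide $\zeta\in\mathbb R$ with
$$\mathcal K\sigma_{T_i}(X_i)+\kappa w_i\ge\zeta,\quad\text{with equality if }w_i>0.\tag{2}$$

Let $\sigma$ be a measure on $Q$ of total variation at most 2. Then $|\mathcal K\sigma|\le e^{Ck}$ on $\mathbb D_{\sqrt k}$, so (F2) gives, for large $k$,
$$\min_{p\in\mathcal P_k}\|\mathcal K\sigma-p\|_Q\le k^{-k/3}/(2m).\tag{3}$$
If $\delta_k\le1$, the weights $\tilde W$ are nonnegative. They sum to $n$ because constants are balanced. Since $\|\mathcal K\sigma\|_{\mathcal K}^2=\sigma(\mathcal K\sigma)$, (3) gives $\mathfrak B^2(\tilde W)\le k^{-k/3}$. Hence, on $\{\delta_k\le1\}$,
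$$\mathfrak B^2+\kappa\|w\|_2^2\le k^{-k/3}+\kappa(1+\delta_k)^2\|w^{\rm IPW}\|_2^2.\tag{4}$$

Finally, $\operatorname{Err}=\operatorname{Bias}+\sum_iw_i\epsilon_i$, where $\operatorname{Bias}=\sum_t\sigma_t(\mu_t)$. Conditionally on $X_{1:n},T_{1:n}$, the Paley–Zygmund and Berry–Esseen inequalities give
$$\mathbb P\big(|\operatorname{Err}|\ge c(|\operatorname{Bias}|+\|w\|_2)\big)\ge c,\qquad \mathbb P\big(|\operatorname{Err}|\le\eta\|w\|_2\big)\le C\eta+C\frac{\|w\|_\infty}{\|w\|_2}.\tag{5}$$

**Lemma 4.** *Suppose Assumption 2 holds and $j$ is large. On the event $\mathfrak B\le j^{-2j}$:*

*(a) $|\sigma_t(f)|\le C_sj^{-s}\|f\|_{C^s(Q)}$ for all $f\in C^s(Q)$.*

*(b) If $j\le n^{1/(d+1)}$, then $\|w\|_\infty\le Cj^{-d}$ outside an event of probability $o(1)$.*

*Proof.* By (F3), $|\sigma_t(p\psi)|\le j^{-j}\|p\|_Q$ for $p\in\mathcal P_j$. Jackson's theorem gives $p\in\mathcal P_j$ with $\|f/\psi-p\|_Q\le C_sj^{-s}\|f\|_{C^s}$. This proves (a).

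For (b), let $l=\lfloor j/(2d)\rfloor$ and split $Q$ into $l^d$ equal cubes. By Chernoff's bound, with probability $1-o(1)$ each cube holds at most $Cnl^{-d}$ sample points. For any unit $i$, put $t=T_i$ and $p(x)=F_l(|x-X_i|^2/(4d))^d$. Then $p\in\mathcal P_j$, $p(X_i)=1$, and $0\le p\le\min\{1,C(l|x-X_i|)^{-2d}\}$ on $Q$. Summing over the cubes gives $\nu_{t,\pi}(p)\le Cl^{-d}$. Since the weights are nonnegative,
$$cw_i\le\nu_{t,W^*}(p\psi)\le Cl^{-d}+j^{-j}.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Inactive treatments receive zero IPW weight and need no correction. Fix an active $t$. Write $\Omega=\Omega_t$, $\nu=\nu_{t,\pi}$, $\tilde\nu=\nu_{t,W^{\rm IPW}}$ and $\|p\|_1=\int_\Omega|p|$. Both random measures have mean $\bar\nu(f)=\mathbb E[\pi_t(X)f(X)]$, and $\bar\nu(|p|)\ge c_0\|p\|_1$ for some $c_0>0$. Let
$$\Delta=\sup_{p\in\mathcal P_k,\ \|p\|_1\le1}\max\big\{|(\nu-\bar\nu)(p)|,\ |(\tilde\nu-\bar\nu)(p)|,\ |(\tilde\nu-\bar\nu)(|p|)|\big\}.$$
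If $\Delta\le c_0\delta/4$, then $|(\nu-\tilde\nu)(p)|\le\delta\,\tilde\nu(|p|)$ on $\mathcal P_k$. The Hahn–Banach theorem in $L^1(\tilde\nu)$ gives a function $e$ with $|e|\le\delta$ and $(\nu-\tilde\nu)(p)=\tilde\nu(ep)$. The weights $(1+e(X_i))W_i^{\rm IPW}$ then balance $\mathcal P_k$ for treatment $t$. By Markov's inequality, it suffices to bound $\mathbb E\Delta$.

Let $\Phi_k(x,y)$ be the reproducing kernel of $\mathcal P_k$ in $L^2(\Omega)$. Put
$$\Phi_k(x)=\Phi_k(x,x)=\sup_{p\in\mathcal P_k}\frac{p(x)^2}{\int_\Omega p^2},\qquad N_k=\sup_\Omega\Phi_k .$$
With independent random signs $\rho_i$, let $Z=\frac1n\sum_i\rho_i1_\Omega(X_i)\Phi_k(X_i,\cdot)$. Symmetrization and the contraction principle [16, Thm. 4.12] give $\mathbb E\Delta\le C\,\mathbb E\sup_\Omega|Z|$. For an integer $q\ge1$ we have $Z^q\in\mathcal P_{qk}$, so $\sup_\Omega Z^{2q}\le N_{qk}\int_\Omega Z^{2q}$.

Khintchine's inequality gives $\mathbb EZ(x)^{2q}\le(2q)^qn^{-2q}\,\mathbb ES^q$, where $S=\sum_i1_\Omega(X_i)\Phi_k(X_i,x)^2$. The summands lie in $[0,U]$ with $U=N_k\Phi_k(x)$, and $\mathbb ES\le Cn\Phi_k(x)$. By independence,
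$$\mathbb E(S+y)^q\le(\mathbb ES+y)\,\mathbb E(S+y+U)^{q-1}\qquad(y\ge0).$$
Iterating gives $\mathbb ES^q\le(\mathbb ES+qU)^q$. Thus, whenever $qN_k\le Cn$,
$$\mathbb E\Delta\le C\sqrt{q/n}\,\Big(N_{qk}\int_\Omega\Phi_k^q\Big)^{1/(2q)}.\tag{6}$$

*Polytopes.* On $[-1,1]$, Bernstein's bound for Legendre polynomials gives $\Phi_k(x)\le Ck\min\{k,(1-x^2)^{-1/2}\}$. Hence $N_k\le Ck^2$ and $\int\Phi_k^3\le Ck^4$. Tensor products and affine maps give
$$N_k\le Ck^{2d},\qquad\textstyle\int\Phi_k^3\le Ck^{4d}\tag{7}$$
on any parallelepiped.

Every simplex is a finite union of parallelepipeds. To see this, place the origin at the vertex where a given point has its largest barycentric coordinate. The other $d$ coordinates sum to at most $d/(d+1)$. Round each up to a positive multiple $a_i$ of $1/(d(d+1))$. Then $\prod_i[0,a_i]$ contains the point and lies in the simplex.

Since $\Phi_k(x)$ decreases as the domain grows, (7) holds on $\Omega$. We may assume $k^{2d}\le n$, as the lemma is otherwise trivial. Then (6) with $q=3$ gives $\mathbb E\Delta\le Ck^d/\sqrt n$.

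*Balls.* Here $N_k\le Ck^{d+1}$ (see [17]). We may assume $k^{d+1}\log n\le n$, and we apply (6) with $q=\lceil\log n\rceil$. $\blacksquare$

### A.3 Proof of Lemma 2

Take $\Omega_t$ to be the closed union of polytopes, and let $v$ be a vertex of its convex hull. Choose an affine $u$ with $u(v)=0$ and $c|x-v|\le u(x)\le1$ on $\Omega_t$. Put $z(x)=n^{1/d}u(x)$. List the sample points in $\Omega_t$ as $\xi_1,\xi_2,\dots$ in increasing order of $z_j=z(\xi_j)$.

The $z_j$ have intensity at most $Cz^{d-1}$. For fixed $M$ and large $n$, the number of them below $M$ is binomial with mean at least $cM^d$. Let $J$ index the first point whose treatment is not $t$. By overlap, $J$ is dominated by a geometric variable.

For constants $\beta,\rho>0$ and an integer $r$, let $l=\lceil\beta k_n\rceil$ and
$$P(x)=\Big(\frac{n^{2/d}|x-\xi_J|^2}{\rho^2}-1\Big)\,F_l\big(u(x)-u(\xi_J)\big)^{2r}\prod_{j<J}\Big(\frac{z(x)-z_j}{z_J-z_j}\Big)^2 .$$
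Then $P(\xi_J)=-1$ and $P(\xi_j)=0$ for $j<J$. If no other sample point is within $\rho n^{-1/d}$ of $\xi_J$, then $P\ge0$ at every other sample point. For $j>J$, (F4) gives
$$F_l\big(u(\xi_j)-u(\xi_J)\big)\le\beta^{-2}(z_j-z_J)^{-1}.\tag{8}$$
Choose $c_1>0$ with $c_1\le\pi_t\psi\le1$ on $\Omega_t$. We will arrange that
$$\textstyle\sum_{j>J}P(\xi_j)\le c_1/2,\tag{9}$$
which implies $\nu_{t,\pi}(P\psi)\le-c_1/(2n)$.

In both cases below, $J$ and the reciprocals of the denominators in $P$ are bounded, so $\|P\|_Q\le e^{Ck_n}$. For $k=\lfloor ak_n\rfloor$ we have $k^{-k}\le e^{-ck_n\log n}$. Therefore, for large $n$, $P/\|P\|_Q$ is a $k$-obstruction as soon as $\deg P\le k$.

*(a)* Fix $\eta>0$. Choose $M_0$ so that $J\le M_0$ and $z_{J+1}\le M_0$ with probability at least $1-\eta/2$ for large $n$. For a large integer $M\ge M_0$, the following also hold, except with probability $\eta/2$:

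- $z_{j+1}-z_j\ge1/M$ for all $j\le J$;
- no other sample point is within $n^{-1/d}/M$ of $\xi_J$;
- $\sum_j(1+z_j)^{-d-1}\le M$.

Indeed, a failure of either of the first two requires a close pair involving a point with $z\le M_0$. The expected number of such pairs is at most $C(M_0)/M$. The sum in the third has bounded expectation.

Take $\rho=1/M$ and $r=M+d+1$. For $j>J$ we have $z_j-z_J\ge(1+z_j)/C_M$ and $n^{1/d}|\xi_j-\xi_J|\le Cz_j$. By (8),
$$P(\xi_j)\le C_M\beta^{-4r}(1+z_j)^{2J-2r}\le C_M\beta^{-4r}(1+z_j)^{-d-1}.$$
So (9) holds for a large constant $\beta$. Finally, $\deg P\le2r\beta k_n+2M\le\lfloor ak_n\rfloor$ for every $a\ge3r\beta$ and large $n$.

*(b)* Given $a$, take $\rho=1$, $r=d+2$ and $\beta=a/(3r)$. Consider the event that exactly one sample point is within $Mn^{-1/d}$ of $v$, that it lies in $\Omega_t$ within $n^{-1/d}$ of $v$, and that its treatment is not $t$. This event has probability at least $c(1-CM^d/n)^{n-1}$, which stays bounded away from zero.

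For large $M$, on this event $J=1$, the separation condition holds, and $z_j\ge cM\ge2z_1$ for $j>1$. By (8), $P(\xi_j)\le C\beta^{-4r}z_j^{-2d-2}$. Given the event, the other points are iid, conditioned to lie outside the ball. The sum in (9) therefore has conditional mean at most $C\beta^{-4r}M^{-d-2}$. For large $M$, (9) holds with conditional probability at least $1/2$. Also $\deg P\le2+2ak_n/3\le\lfloor ak_n\rfloor$ for large $n$. $\blacksquare$

### A.4 Proof of Lemma 3

In this proof, constants depend only on $d$, and $k_0$ is sufficiently large.

**Step 1: the support lies near a level set.** Let $S=\{i:T_i=t,\ w_i>0\}$, and assume it is nonempty. We claim there are a measure $\sigma$ on $Q$ of total variation at most 2, a number $\zeta'$, and $p\in\mathcal P_k$ with $\|p\|_Q\le1$, such that $h=\mathcal K\sigma-\zeta'$ satisfies
$$|\sigma(p\psi)|\ge k^{-k},\qquad|h(X_i)|\le\kappa\quad(i\in S).\tag{10}$$
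If $t$ has an obstruction $p$, take $\sigma=\sigma_t$ and use (2). If $t$ is inactive, then $\sigma_t$ is a positive measure. Take $\sigma=\sigma_t/\sigma_t(1)$ and $p=1$, divide (2) by $\sigma_t(1)\ge w_i$, and note that $\psi\ge e^{-d\sqrt k/2}$ on $Q$. In both cases (10) implies $|\zeta'|\le3$.

**Step 2: $h$ is not too small.** Write $G=h/\psi=E-\zeta'/\psi$, where
$$E(x)=\int e^{x^\top Ay}\psi(y)\,d\sigma(y)=\sum_\beta\frac{m_\beta}{\beta!}x^\beta,\qquad m_\beta=\int(Ay)^\beta\psi(y)\,d\sigma(y).$$
We show that $G$ has a Taylor coefficient of degree at most $10k$ and modulus at least $k^{-20k}$.

By (F1), the absolute coefficients of $p(A^{-1}\cdot)$ sum to at most $(C\sqrt k)^k\le k^k$. By (10), some $\beta$ with $|\beta|\le k$ has $|m_\beta|/\beta!\ge k^{-3k}$. The coefficients of $1/\psi$ have modulus at most $e^{d\sqrt k/2}$. This settles the case $|\zeta'|\le k^{-4k}$.

Otherwise, consider $x_1^{2j}$ with $j=10k$. Its coefficient in $\zeta'/\psi$ has modulus
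$$|\zeta'|(A_{11}/2)^j/j!\ \ge\ k^{-19k}20^{-10k}\ \ge\ 2k^{-20k}.$$
Since $(Ay)_1^2\le A_{11}\,y^\top Ay$, its coefficient in $E$ has modulus at most $2(A_{11}d\sqrt k)^j/(2j)!$. The ratio of the second to the first is at most $2k^{4k}(2d\sqrt k/j)^j\le1/2$. This settles the other case.

Put $\theta=k^{1/4}$. On $\mathbb D_\theta$, both $|G|$ and $|h|$ are at most $e^{Ck}$. By (F2), the Taylor polynomial of $G$ of degree $88k$ is within $k^{-21k}$ of $G$ on $Q$. By (F1), its norm on $Q$ is at least $C^{-88k}k^{-20k}\ge2k^{-21k}$. Hence $\|G\|_Q\ge k^{-21k}$ and $\|h\|_Q\ge k^{-22k}$.

With a suitable sign, $g=\pm h/\|h\|_Q$ therefore satisfies
$$\max_Qg=1,\qquad|g|\le k^{23k}\ \text{on }\mathbb D_\theta,\qquad|g(X_i)|\le n^{-(C_0-22)k}\quad(i\in S).\tag{11}$$

**Step 3: sublevel sets have small volume.** Let $M=2^dk^{23k}$. We claim there is $C_1$ such that $\varrho=n^{-C_1k}$ has the following property. If a polynomial $f$ satisfies $|f|\le M$ on $\mathbb D_{\theta/2}$, and $f(z)\ge1/4$ for some $z\in Q$, then
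$$\operatorname{vol}\{x\in Q:|f(x)|\le2\varrho\}\le n^{-4}.\tag{12}$$

Let $r=2\sqrt d$, fix a real unit vector $e$, and put $\phi(y)=f(z+ye)$. Then $|\phi|\le M$ for complex $|y|\le\theta/2-1$. Let $y_1,\dots,y_N$ be its zeros in $|y|<2r$. Jensen's formula gives
$$N\le\frac{\log(4M)}{\log((\theta/2-1)/(2r))}\le Ck .$$
Divide $\phi$ by the Blaschke product $\prod_j2r(y-y_j)/(4r^2-\bar y_jy)$. The quotient $\phi_0$ has no zeros in $|y|<2r$, is bounded there by $M$, and has $|\phi_0(0)|\ge1/4$. Harnack's inequality for $\log(M/|\phi_0|)$ gives $|\phi_0|\ge(4M)^{-3}$ on $|y|\le r$. On that disc,
$$|\phi(y)|\ge(4M)^{-3}\prod_j\frac{|y-y_j|}{3r}.$$
So $|\phi|\ge(4M)^{-3}n^{-6N}$ on $[0,r]$, outside a set of length at most $6rNn^{-6}\le Cn^{-5}$. This lower bound exceeds $2\varrho$ when $C_1$ is large. Integrating in polar coordinates about $z$ proves (12).

**Step 4: compression.** Take $C_0\ge C_1+22$. Let $K=\lceil C_2k\log n/\log k\rceil$ and $D=\dim\mathcal P_K$, so that $C_2k\le D\le(K+1)^d$. For large $C_2$, (F2) shows that the degree-$K$ Taylor polynomial of $g$ is within $\varrho$ of $g$ on $Q$, and is bounded by $M$ on $\mathbb D_{\theta/2}$.

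By Cauchy's estimates, $|\nabla g|\le CM$ on $Q$. So a fixed grid $\mathcal Z\subset Q$ of size at most $n^{Ck}$ contains a point $z$ with $g(z)\ge1/2$. For $z\in\mathcal Z$, define the compact convex set
$$\mathcal C_z=\{f\in\mathcal P_K:\ f(z)\ge1/4,\ |f|\le M\text{ on }\mathbb D_{\theta/2}\}.$$
For $I\subseteq[n]$, let $f_{z,I}$ minimize the Euclidean coefficient norm over $\{f\in\mathcal C_z:|f(X_i)|\le2\varrho\ \forall i\in I\}$, when this set is nonempty. The minimizer is unique. By (11), $f_{z,S}$ exists for some $z\in\mathcal Z$.

Consider the slabs $\{f:|f(X_i)|\le2\varrho\}$ for $i\in S$, together with the convex set of elements of $\mathcal C_z$ whose norm is smaller than that of $f_{z,S}$. These sets have empty intersection. By Helly's theorem, so do at most $D+1$ of them. The last set must be among these, since all slabs contain zero. Hence $f_{z,S}=f_{z,I}$ for some $I\subseteq S$ with $|I|\le D$.

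If $|S|\ge2D$, then at least $D$ indices outside $I$ have $X_i\in Q$ and $|f_{z,I}(X_i)|\le2\varrho$. For fixed $(z,I)$, the polynomial $f_{z,I}$ depends only on $(X_i)_{i\in I}$. By (12) and the density bound, each other index has this property with conditional probability at most $n^{-3}$, independently. The probability that some pair $(z,I)$ has $D$ such indices is therefore at most
$$n^{Ck}\,(n+1)^D\,n^D\,n^{-3D}\le n^{Ck}(2/n)^D\le1/n$$
for large $C_2$. This exceptional event does not depend on $A$, $\kappa$ or $t$. Outside it, $|S|<2D$. Enlarging $C_0$ finishes the proof. $\blacksquare$

### A.5 Proof of Theorem 1

*(a)* Let $L=\log(1/\kappa_n)$ and $k=\lceil\max\{\sqrt{k_n},\,24dL/\log n\}\rceil$. Then $k=o(k_n)$, so $\delta_k=o_p(1)$ by Lemma 1. Since $\log k\ge(\log n)/(4d)$, we have $k^{-k/3}\le\kappa_n/n^2$ for large $n$. Put $r_t=\pi_t/\varphi_t$ and $V=\mathbb E\,r_T(X)^2$. By (4),
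$$n\mathfrak B^2/\kappa_n+n\|w\|_2^2\le V+o_p(1).\tag{13}$$
In particular $\mathfrak B=o_p(1)$. By Lemma 4(a), $\sigma_t(g)=o_p(1)$ for each fixed polynomial $g$.

Given $\eta>0$, choose polynomials $g_t$ with $\mathbb E(r_T(X)-g_T(X))^2\le\eta^2$. Then
$$\textstyle\sum_iw_ig_{T_i}(X_i)=\sum_t\nu_{t,\pi}(g_t)+o_p(1)=\mathbb E[r_T(X)g_T(X)]+o_p(1).$$
By Cauchy–Schwarz and (13), replacing $g$ by $r$ changes each side by at most $\eta\sqrt V+o_p(1)$. Hence $\sum_iw_ir_{T_i}(X_i)\to V$ in probability. Expanding the square and using (13) gives
$$n\mathfrak B^2/\kappa_n+n\|w-w^{\rm IPW}\|_2^2=o_p(1).$$
This proves the first claim, and shows that $\sum_i(w_i-w_i^{\rm IPW})\epsilon_i=o_p(n^{-1/2})$.

In the RKHS case, $|\operatorname{Bias}|\le\mathfrak B\sum_t\|\mu_t\|_{\mathcal K}=o_p(n^{-1/2})$. In the Hölder case, put $j=\lfloor L/(4\log n)\rfloor$. With probability tending to one, $\mathfrak B\le e^{-L/2}\le j^{-2j}$. Lemma 4(a) then gives $|\operatorname{Bias}|\le Cj^{-s}=o(n^{-1/2})$.

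*(b)* Pass to a subsequence on which $\ell_n\ge\ell>0$. Let $k=\lfloor\ell k_n/C_0\rfloor$, so that $\kappa_n\le n^{-C_0k}$, and fix an active $t$. By Lemmas 2(b) and 3, with probability bounded away from zero, at most $C\sqrt n$ units with treatment $t$ have positive weight.

Applying (4) with degree $\lceil\sqrt{k_n}\rceil$ shows that $\mathfrak B=o_p(1)$, uniformly over $\kappa\le1$. With probability tending to one, the total weight of those units is therefore
$$\nu_{t,W^*}(1)\ge\nu_{t,W^*}(\psi)\ge\nu_{t,\pi}(\psi)-\mathfrak B\ge c .$$
Cauchy–Schwarz gives $\|w\|_2^2\ge c/\sqrt n$, and the first inequality in (5) applies.

*(c)* For every fixed $a$, eventually $\kappa_n\le n^{-C_0\lfloor ak_n\rfloor}$. Lemmas 2(a) and 3, applied to all treatments, give $\|w\|_0=O_p(\sqrt n)$.

Given $\eta>0$, choose $a'\le1$ so that $k=\lfloor a'k_n\rfloor$ has $\mathbb P(\delta_k>1)\le\eta$. On $\{\delta_k\le1\}$, (4) gives $\mathfrak B^2\le2k^{-k/3}$ for large $n$. Thus Lemma 4 applies with $j=\lfloor k/13\rfloor$. It yields $\|w\|_\infty=O_p(n^{-1/2})$, and $\operatorname{Bias}=O_p(n^{-1/4})$ when $\mu_t\in C^{d/2}$. The chain
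$$\|w\|_\infty^{-1}\le\|w\|_2^{-2}\le\|w\|_0$$
shows that all three quantities are $\Theta_p(\sqrt n)$. Hence $\operatorname{Err}=O_p(n^{-1/4})$. Since $\|w\|_\infty/\|w\|_2=o_p(1)$, the second inequality in (5) gives the matching lower bound. $\blacksquare$

### A.6 Proof of Theorem 2

We may assume $\eta\le1/2$, and for (a) we take $\eta=1/2$. By Lemma 1, choose $a'\le1$ so that $k=\lfloor a'k_n\rfloor$ has $\mathbb P(\delta_k>1)\le\eta/2$ throughout $\mathcal M_s$. Put $a=a'/(7d)$ and $\kappa^*=e^{-ak_n\log n}$. For large $n$, $k^{-k/3}\le\kappa^*/n^2$. Since $W_i^{\rm IPW}\le4$, (4) gives
$$n\mathfrak B^2/\kappa+n\|w\|_2^2\le65\qquad\text{on }\{\delta_k\le1\},\text{ for all }\kappa\ge\kappa^*.\tag{14}$$

*(b)* At $\kappa=\kappa^*$, (14) gives $\mathfrak B^2\le\kappa^*$ for large $n$. Lemma 4(a), with $j=\lfloor ak_n/4\rfloor$, bounds the bias by $Cn^{-s/(2d)}$. The conditional variance is at most $65/n$. Since $s\le d$, Chebyshev's inequality finishes the proof.

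*(a)* If $\kappa<\kappa^*$, the proof of Theorem 1(b) applies to any fixed instance, uniformly in $\kappa$. It gives $|\operatorname{Err}|\ge cn^{-1/4}\ge cn^{-s/(2d)}$ with probability at least $c$.

Now let $\kappa\ge\kappa^*$. For a large constant $H$, put $N=Hk_n$ and
$$\varphi_1(x)=\tfrac12+\tfrac14\cos(Nx_1),\qquad f(x)=\cos(Nx_1)-\tfrac14,\qquad\mu_1=cN^{-s}f,\qquad\mu_2=0 .$$
For small $c$, this instance is in $\mathcal M_s$. We have $\nu_{1,\pi}(f)=-\frac14+o_p(1)$ and
$$\varphi_1f=\tfrac7{16}\cos(Nx_1)+\tfrac18\cos(2Nx_1).\tag{15}$$
We show that $\nu_{1,W^*}(f)$ is close to zero.

By (2), $W_i^*=n(\zeta-\mathcal K\sigma_1(X_i))_+/\kappa$ whenever $T_i=1$. By (3), some $p\in\mathcal P_k$ satisfies $|W_i^*-p(X_i)_+|\le1/n$ for all these units. Fix a large constant $U$ and let $G=\min\{p_+,U\}$. On $\{\delta_k\le1\}$, (14) gives
$$\tfrac1n\textstyle\sum_{i:T_i=1}|W_i^*-G(X_i)|\le1/n+65/U .$$

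As $p$ ranges over $\mathcal P_k$, the functions $G$ form a VC-subgraph class of dimension $O(k^d)=O(\sqrt n)$. The uniform entropy bound for such classes [18, Thms. 2.6.7 and 2.14.1] gives
$$\mathbb E\sup_G\Big|\tfrac1n\textstyle\sum_{i:T_i=1}G(X_i)f(X_i)-2^{-d}\int_QG\varphi_1f\Big|\le CU\sqrt{k^d/n}\le CUn^{-1/4}.$$
On each line parallel to the first axis, $G$ has at most $k$ monotone pieces, so its total variation is at most $Uk$. Integration by parts and (15) give $|\int_QG\varphi_1f|\le CUk/N\le CU/H$.

Altogether, $|\nu_{1,W^*}(f)|\le C/U+CU/H+o_p(1)$ on $\{\delta_k\le1\}$, uniformly in $\kappa\ge\kappa^*$. Choose $U$ large and then $H$ large. For large $n$, with probability at least $1/2$ we get $|\sigma_1(f)|\ge1/8$, and hence $|\operatorname{Bias}|\ge cn^{-s/(2d)}$. Now apply (5). $\blacksquare$

### A.7 Proof of Theorem 3

Parts (a) and (c) use a common obstruction. Suppose that all sample points lie in $Q$, that the density is at most $n$, and that $\psi\ge n^{-C}$ on $Q$. With probability tending to one, all pairwise distances are at least $n^{-4}$.

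Fix an active $t$. List the sample points in $\Omega_t$ as $\xi_1,\xi_2,\dots$ by decreasing norm, and let $J$ index the first whose treatment is not $t$. In both settings $J$ is dominated by a geometric variable, so we may restrict to $J\le M$ for a large constant $M$. Put
$$u(x)=\frac{\langle\xi_J-x,\xi_J\rangle}{2\sqrt d\,|\xi_J|}.$$
Then $u(\xi_j)\in[0,1]$ for $j>J$. Suppose that $u(\xi_j)\ge\gamma$ for all $j>J$. With $l=\lceil2/\sqrt\gamma\rceil$ and $r=\lceil C_M\log n\rceil$, let
$$P(x)=\big(n^8|x-\xi_J|^2-1\big)\,F_l(u(x))^{2r}\prod_{j<J}\frac{|x-\xi_j|^2}{|\xi_J-\xi_j|^2}.$$
This polynomial equals $-1$ at $\xi_J$ and is nonnegative at every other sample point. It vanishes at $\xi_j$ for $j<J$, and it is at most $n^{CM}16^{-r}$ at $\xi_j$ for $j>J$. So $\nu_{t,\pi}(P\psi)\le-n^{-C}$ when $C_M$ is large.

Both $\deg P$ and $\log\|P\|_Q$ are $O(\gamma^{-1/2}\log n)$. Therefore $t$ has a $k$-obstruction for every
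$$k\ge C_M'\,\gamma^{-1/2}\log n.\tag{16}$$

*(a)* Condition on the index and location of $\xi_J$. The other units are then iid, conditioned on not being a farther point of $\Omega_t$ with treatment different from $t$. This conditioning event contains $\{T=t\}$, so their densities remain bounded.

The cap $\{|x|\le|\xi_J|,\ u(x)<\gamma\}$ has volume at most $C\gamma^{(d+1)/2}$. For $\gamma=(\eta/n)^{2/(d+1)}$, it contains no other sample point with probability at least $1-C\eta$. By (16), Lemma 3 applies with $k$ of order $n^{1/(d+1)}\log n$, which proves (a).

*(b)* Let $k=\lfloor a(n/\log n)^{1/(d+1)}\rfloor$. By Lemma 1, $\mathbb P(\delta_k>1)$ is arbitrarily small when $a$ is small. On $\{\delta_k\le1\}$, (4) gives $\mathfrak B^2\le k^{-k/3}$. Apply Lemma 4(b) with $j=\lfloor k/13\rfloor$.

*(c)* With probability tending to one, all $|X_i|\le R=C\sqrt{\log n}$. Rescale the covariates by $1/R$. The density is then at most $CR^d\le n$, and $A$ becomes $R^2A$. So $\psi\ge n^{-C}$ on $Q$, and the eigenvalue condition of Lemma 3 holds for $k=\lceil b^2R^4\rceil$.

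It remains to bound $\gamma$ from below. In the original coordinates, the logarithm of the mixture density has gradient of size at most $C(1+|x|)$. Since $\Omega_t$ is a cone, the density $g$ of $|X|$ given $X\in\Omega_t$ satisfies $g(y')\ge cg(y)$ whenever $y\le R$ and $y\le y'\le y+1/R$. Its hazard rate is therefore at most $CR$ on $[0,R]$.

The cumulative hazard maps the radii to iid standard exponentials. Their top $M$ spacings all exceed $1/R$ with probability tending to one. The corresponding radial spacings then exceed $c/R^2$, or $c/R^3$ after rescaling. Since $u(\xi_j)\ge(|\xi_J|-|\xi_j|)/(2\sqrt d)$, we may take $\gamma=c/R^3$.

The right side of (16) is now $O(R^{7/2})=o(k)$. Letting $M\to\infty$, Lemma 3 gives, with probability tending to one,
$$\|W^*\|_0\le C\big(\log^3n/\log\log n\big)^d\le\log^{3d}n.\qquad\blacksquare$$

### A.8 Proof of Corollary 4

Let $w^{(t)}$ be the normalized weights for the policy that always assigns $t$. By (4) with degree $\lceil\sqrt{k_n}\rceil$, both policies have $\mathfrak E=\mathfrak B=o_p(1/n)$. Testing against $\psi$ shows that $w^{(t)}$ puts total mass $o_p(1/n)$ on the other treatment.

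By Theorem 1(c), there is then $c_1>0$ such that $\|w^{(2)}-w^{(1)}\|_2\ge c_1n^{-1/4}$ with probability at least $0.9$ for large $n$. Given the design, the second policy's objective minus the first's is normal. Its standard deviation is $\|w^{(2)}-w^{(1)}\|_2$, and its mean is at most $cn^{-1/4}+o_p(1/n)$.

With $c=c_1/10$, the difference is negative with probability at least $1/3$ for large $n$. The learner then selects treatment 2 and incurs regret $cn^{-1/4}\,\mathbb E\psi(X)$. $\blacksquare$
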